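\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Cov}{Cov}

\title{The Spatial Central Limit Theorem for Poisson-Sampled\\ Fr\'echet Means via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary Gaussian field with integrable covariance, observed at Poisson points in a growing window, has an asymptotically normal sample mean. Ghatak proved this for arbitrary Van Hove windows and deduced a central limit theorem for Fr\'echet means of marks on a geodesic. That proof rests on the variance formula for a Poisson U-statistic. We prove the same theorem without computing the variance of any such statistic. Given the locations, the standard deviation of the sample mean is a Hilbert norm, so deleting two locations changes it very little. This observation bounds its fluctuations in one chain of inequalities. The only integration left is against the law of the difference of two uniform points. The same inequality treats nonnegative covariances without integrability or any condition on the shape of the windows.
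\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that sensors are placed at the points of a Poisson process and that each reports a point on a fixed geodesic of a Hadamard space, such as a manifold of Gaussian distributions. The Fr\'echet mean of the reports is found by averaging their arclength coordinates. If these coordinates come from one stationary Gaussian field, the average is exactly normal once the locations are given. A central limit theorem therefore amounts to showing that the scale of this normal law is asymptotically deterministic.

The usual measure of that scale is the conditional variance, which is a sum over pairs of locations. Its own variance is then a sum over quadruples, which have to be sorted by their coincidences. We work with the conditional \emph{standard deviation} $\rho$ and estimate $\Cov(\rho^2,\rho)$. The first argument is a sum over pairs. The second is a norm and never has to be expanded.

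\paragraph{Relation to existing theory.}
Our target is Theorem~5.4 of Ghatak \cite{ghatak}. Among the several results of that paper we take this one as the main theorem: it is the limit theorem for dependent marks, whereas the exact risk formulas follow by conditioning on counts and expanding a square. The model, the conditioning on the locations, and the identification of the limiting variance are all taken from \cite{ghatak}.

Scalar results of this kind are older. Karr \cite{karr} obtained central limit theorems for Poisson-sampled stationary fields, as recounted by McElroy and Politis \cite{mcelroy}, who treat stable and Gaussian moving averages. Garner and Politis \cite{garner} clarified the asymptotic variance and gave a theorem in every dimension. Davydov and Tempelman \cite{davydov} study randomly sampled ergodic fields by conditioning on the field and applying Lindeberg's theorem. Recent results under mixing assumptions appear in \cite[Section~11.1]{byy}.

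Two ideas below are borrowed. Deleting a few summands to create independence is a standard step in Stein's method \cite{stein,chenshao}. Deducing normality from the concentration of a norm is the thin-shell principle of Sudakov \cite{sudakov} and Diaconis and Freedman \cite{diaconis}. Our contribution is to apply the deletion to $\Cov(\rho^2,\rho)$; we know of no earlier proof of the theorem along these lines. The results are the following.

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=2.4em]
\item The fluctuations of the conditional standard deviation are bounded by the mean absolute covariance of a single pair of locations (Lemma~\ref{lem:deletion}).
\item This gives the spatial central limit theorem of \cite{ghatak} in full, including its manifold form (Theorem~\ref{thm:clt}).
\item It also gives asymptotic normality for every nonzero, pointwise nonnegative covariance whenever the mean count diverges (Corollary~\ref{cor:positive}).
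\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:model} sets up the geometry and the sampling. Section~\ref{sec:fixed} proves the fixed-sample inequality, and Section~\ref{sec:clt} derives the limit theorems. Section~\ref{sec:discussion} compares the argument with other routes and states its limitations.

\section{Geodesic barycenters and the sampling model}
\label{sec:model}

\subsection{Fr\'echet means along a geodesic}

Let $(\M,d)$ be a Hadamard space, let $I\subseteq\R$ be a nondegenerate closed interval, and let $\gamma:I\to\M$ satisfy $d(\gamma(u),\gamma(w))=|u-w|$. The defining CAT(0) inequality says that
\begin{equation}
\label{eq:cat0}
 d^2\bigl(z,\gamma((1-t)u+tw)\bigr)
 \le(1-t)d^2(z,\gamma(u))+t\,d^2(z,\gamma(w))-t(1-t)(u-w)^2
\end{equation}
for $z\in\M$, $u,w\in I$ and $t\in[0,1]$. The Fr\'echet mean, or barycenter, of $p_1,\ldots,p_n$ is the minimizer of $z\mapsto\sum_i d^2(z,p_i)$. The next fact is standard (compare \cite{sturm} and \cite[Lemma~4.1]{ghatak}); we include a proof.

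\begin{lemma}[Averaging in arclength]
\label{lem:geodesic}
The unique barycenter of $\gamma(u_1),\ldots,\gamma(u_n)$ is $\gamma(\overline u)$, where $\overline u:=\frac1n\sum_i u_i$.
\end{lemma}

\begin{proof}
By \eqref{eq:cat0}, the function $u\mapsto d^2(z,\gamma(u))-u^2$ is convex. Jensen's inequality gives
\[
 \frac1n\sum_i d^2(z,\gamma(u_i))\ge d^2(z,\gamma(\overline u))+\frac1n\sum_i(u_i-\overline u)^2.
\]
The last term is the value of the left-hand side at $z=\gamma(\overline u)$.
\end{proof}

\subsection{A Gaussian field at Poisson locations}

Let $Y$ be a jointly measurable stationary Gaussian field on $\R^s$ with mean $\theta$ and covariance $C_0$. Put $v:=C_0(0)$, so that $|C_0|\le v$. Let $\Phi$ be a homogeneous Poisson process of intensity $\lambda>0$, independent of $Y$. As usual, $Y$ and $\Phi$ are defined on the two factors of a product probability space.

A \emph{window} is a bounded Borel set $B$ of volume $|B|>0$. Windows $(B_R)$ form a \emph{Van Hove sequence} if
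\begin{equation}
\label{eq:vanhove}
 |B_R|\to\infty
 \qquad\text{and}\qquad
 \frac{|B_R\cap(B_R-h)|}{|B_R|}\to1\quad\text{for every }h\in\R^s.
\end{equation}

We use the standard construction of a Poisson process in a window \cite[Chapter~3]{lastpenrose}: in law,
\[
 \Phi\cap B=\{X_1,\ldots,X_N\},
\]
where $X_1,X_2,\ldots$ are independent and uniform in $B$, and $N$ is an independent Poisson variable with mean $m:=\lambda|B|$. By Chebyshev's inequality,
\begin{equation}
\label{eq:count}
 N/m\to1\quad\text{in probability as }m\to\infty.
\end{equation}
From now on $N$ is conditioned to be positive. It remains independent of $Y$ and $(X_i)$, and \eqref{eq:count} still holds because the conditioning event has probability $1-e^{-m}\to1$.

\section{Fixed-sample concentration of the conditional scale}
\label{sec:fixed}

Regard $\xi(x):=Y(x)-\theta$ as a vector in the $L^2$ space of the field's probability space. Then $\langle\xi(x),\xi(y)\rangle=C_0(x-y)$ and $\|\xi(x)\|=\sqrt v$. Given the locations, the standard deviation of $\frac1n\sum_{i=1}^nY(X_i)$ is
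\begin{equation}
\label{eq:rho}
 \rho_n:=\Bigl\|\frac1n\sum_{i=1}^n\xi(X_i)\Bigr\|,
 \qquad\text{so that}\qquad
 \rho_n^2=\frac vn+\frac1{n^2}\sum_{i\ne j}C_0(X_i-X_j).
\end{equation}
This is a bounded measurable function of the locations alone. Put
\[
 c:=C_0(X_1-X_2),\qquad C_B:=\EE c,\qquad r_n:=(\EE\rho_n^2)^{1/2}.
\]
Taking expectations in \eqref{eq:rho} gives
\begin{equation}
\label{eq:r}
 r_n^2=C_B+\frac{v-C_B}{n}.
\end{equation}

\begin{lemma}[Two-point deletion]
\label{lem:deletion}
For every $n\ge1$,
\begin{equation}
\label{eq:deletion}
 \EE|\rho_n-r_n|^3\le\frac{4\sqrt v}{n}\,\EE|c|.
\end{equation}
\end{lemma}

\begin{proof}
For $n=1$ the left-hand side is zero. Let $n\ge2$, drop the subscript $n$, and set $\rho':=\|\frac1n\sum_{i=3}^n\xi(X_i)\|$. Then $\rho'$ is independent of $c$, and the triangle inequality gives $|\rho-\rho'|\le2\sqrt v/n$. Hence
\begin{align*}
 \EE|\rho-r|^3
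 &\le\EE\bigl[(\rho^2-r^2)(\rho-r)\bigr]
 &&\text{since }|\rho-r|\le\rho+r,\\
 &=\Cov(\rho^2,\rho)
 &&\text{since }r^2=\EE\rho^2,\\
 &=\tfrac{n-1}{n}\Cov(c,\rho)
 &&\text{by \eqref{eq:rho} and symmetry},\\
 &=\tfrac{n-1}{n}\,\EE\bigl[(c-\EE c)(\rho-\rho')\bigr]
 &&\text{by independence},\\
 &\le2\,\EE|c|\cdot\frac{2\sqrt v}{n}.&&\qedhere
\end{align*}
\end{proof}

\section{Limit laws for Gaussian geodesic fields}
\label{sec:clt}

\subsection{Integrable covariance and growing windows}

For a window $B_R$ containing at least one point of $\Phi$, let $\overline Y_R$ be the average of $Y(x)$ over $x\in\Phi\cap B_R$. When $Y$ takes values in $I$, let $\widehat b_R$ be the barycenter of the corresponding marks $\gamma(Y(x))$.

\begin{theorem}[Spatial central limit theorem; {\cite[Theorem~5.4]{ghatak}}]
\label{thm:clt}
Let $C_0\in L^1(\R^s)$ and let $(B_R)$ be a Van Hove sequence. Conditionally on $\Phi\cap B_R\ne\emptyset$,
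\begin{equation}
\label{eq:clt}
 \sqrt{|B_R|}\,(\overline Y_R-\theta)\Rightarrow\mathcal N(0,\sigma_\lambda^2),
 \qquad
 \sigma_\lambda^2:=\int_{\R^s}C_0(h)\,\mathrm dh+\frac{C_0(0)}{\lambda}.
\end{equation}
If $Y$ takes values in $I$ and $\M$ is Riemannian, the coordinate of $\sqrt{|B_R|}\,\Log_{\gamma(\theta)}(\widehat b_R)$ along the unit vector $\dot\gamma(\theta)$ has the same limit.
\end{theorem}

\begin{proof}
Write $B=B_R$. Given $N$ and the locations, $\overline Y_R-\theta$ is centered Gaussian with standard deviation $\rho_N$. It therefore has the law of $\rho_NG$, where $G$ is an independent standard normal variable. By Slutsky's theorem, it suffices to show that $\sqrt{|B|}\,\rho_N\to\sigma_\lambda$ in probability.

The difference $X_1-X_2$ has density $|B\cap(B-h)|/|B|^2\le1/|B|$ at $h$. Together with \eqref{eq:vanhove} and dominated convergence, this gives
\begin{equation}
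\label{eq:pair}
 |B|\,\EE|c|\le\|C_0\|_1,
 \qquad
 |B|\,C_B\to\int_{\R^s}C_0(h)\,\mathrm dh.
\end{equation}
In particular $C_B\to0$. By \eqref{eq:r} and \eqref{eq:count},
\[
 |B|\,r_N^2=|B|\,C_B+(v-C_B)\frac{|B|}{N}\to\sigma_\lambda^2
 \quad\text{in probability}.
\]
For $\varepsilon>0$, apply Markov's inequality, Lemma~\ref{lem:deletion} and \eqref{eq:pair} to each value $n\ge\lambda|B|/2$ of $N$. This gives
\[
 \PP\bigl\{\sqrt{|B|}\,|\rho_N-r_N|>\varepsilon\bigr\}
 \le\PP\bigl\{N<\lambda|B|/2\bigr\}
 +\frac{8\sqrt v\,\|C_0\|_1}{\varepsilon^3\lambda\sqrt{|B|}}\to0.
\]
The last two displays prove \eqref{eq:clt}.

Finally, $\widehat b_R=\gamma(\overline Y_R)$ by Lemma~\ref{lem:geodesic}. In the Riemannian case $\gamma$ is a unit-speed geodesic, so $\Log_{\gamma(\theta)}(\widehat b_R)=(\overline Y_R-\theta)\,\dot\gamma(\theta)$.
\end{proof}

\begin{remark}
The statement in \cite{ghatak} also assumes $C_0\in L^2(\R^s)$. The proof above does not use this. Since $C_0^2\le v|C_0|$, the two sets of hypotheses are in fact equivalent.
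\end{remark}

\subsection{Nonnegative covariance and arbitrary windows}

If $C_0\ge0$, the right-hand side of \eqref{eq:deletion} is controlled by $r_n$ itself. One statement then covers long-range dependence, densification of a fixed window, and simultaneous changes of window and intensity.

\begin{corollary}[Diverging mean count]
\label{cor:positive}
Suppose that $C_0\ge0$ pointwise and $v>0$. Let the windows $B_R$ and intensities $\lambda_R$ satisfy $m_R:=\lambda_R|B_R|\to\infty$. Conditionally on a nonempty sample,
\[
 \frac{\overline Y_R-\theta}{\tau_R}\Rightarrow\mathcal N(0,1),
 \qquad
 \tau_R^2:=C_{B_R}+\frac{v-C_{B_R}}{m_R}.
\]
\end{corollary}

\begin{proof}
Here $\EE|c|=C_B\in[0,v]$, so \eqref{eq:r} gives both $r_n^2\ge\EE|c|$ and $r_n^2\ge v/n$. Dividing \eqref{eq:deletion} by $r_n^3$ yields
\[
 \EE|\rho_n/r_n-1|^3\le4/\sqrt n
\]
for every window. As $N\to\infty$ in probability, $\rho_N/r_N\to1$ in probability. The ratio $r_N^2/\tau_R^2$ lies between $1$ and $m_R/N$, so it also tends to $1$ in probability, by \eqref{eq:count}. Since $\overline Y_R-\theta$ has the law of $\rho_NG$, the claim follows.
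\end{proof}

\section{Discussion and limitations}
\label{sec:discussion}

\subsection{What the deletion argument replaces}

The proof in \cite{ghatak} establishes an $L^2$ law of large numbers for $\sum_{x,y\in\Phi\cap B}C_0(x-y)$. It uses the Campbell formulas of orders one and two, the quoted variance formula for a Poisson U-statistic, the covariance of that statistic with the count, and bounds on three integrals. Here all of this is replaced by Lemma~\ref{lem:deletion}, which quotes nothing, and by the density of $X_1-X_2$.

Two other standard routes also need steps that are absent here.
\begin{itemize}
\item One can bound the variance of the double sum by Hoeffding's fixed-sample formula \cite{hoeffding} or by the Poisson Poincar\'e inequality \cite{lastpenrose}. After proving or quoting that tool, one must still estimate $\EE c^2$ and the three-location term $\EE[C_0(X_1-X_2)C_0(X_1-X_3)]$.
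\item One can condition on the field, as in \cite{davydov}, and use Lindeberg's theorem or the Poisson characteristic functional. This requires the normality of $\int_BY$, a law of large numbers for $\int_BY^2$, a Lindeberg or Taylor remainder estimate, and a step combining the field and sampling fluctuations. Our proof never integrates the field over the window.
\end{itemize}
The saving comes from positive definiteness. The variance calculation treats $C_0$ as an arbitrary integrable kernel. Because $C_0$ is a covariance, the square root of the double sum obeys the triangle inequality.

\subsection{Scope of the argument}

For the same reason, Lemma~\ref{lem:deletion} says nothing about U-statistics with general kernels. It is also quantitatively cruder than the variance calculation. As used above, it bounds the fluctuations of $\sqrt{|B|}\,(\rho_N-r_N)$ by order $|B|^{-1/6}$, where that calculation gives $|B|^{-1/2}$. Theorem~5.4 of \cite{ghatak} asserts no rate, so no part of its statement is lost.

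Gaussianity enters once, in the representation $\rho_NG$. Non-Gaussian fields need other methods, such as those cited in Section~\ref{sec:introduction}. We claim no simplification of the exact Poissonization, correlation, Palm or thinning formulas of \cite{ghatak}.

\section{Conclusion}

The spatial central limit theorem for Poisson-sampled Gaussian geodesic fields reduces to the concentration of one Hilbert norm. Each off-diagonal term in the square of that norm depends on two locations, and deleting those two changes the norm by at most $2\sqrt v/n$. The norm is therefore nearly uncorrelated with its own square, which forces it to be nearly constant.

\end{document}
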